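# Aggregating clients in product targeting: Optimal exponents for a fixed number of products

Claude

*Autonomous unpublished manuscript*

**Keywords:** Direct marketing campaign; Aggregation; Lower bounds; Coresets; Discrepancy

**Abstract.** Large product targeting models are commonly solved after clustering the clients. We ask how small a summary of the clients can be if it must serve for all budgets, minimum-quantity commitments, fixed costs and hurdle rates up to 100%. An additive error of $\varepsilon$ per client is allowed in the profit and in these constraints. The number $n\ge2$ of products is fixed, and revenues and costs lie in $[0,1]$. In the worst case, clustering needs $\Theta(\varepsilon^{-n})$ groups. Our main result is that a summary of any kind needs $\Omega(\varepsilon^{-(4n-2)/(3n)})$ bits in the worst case. A reweighted subset of the clients attains this bound up to logarithmic factors. If the costs take a bounded number of values, the two exponents become $n/2$ and $n/(n+1)$.

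## 1. Introduction

This paper concerns the compression of client data for direct-marketing campaigns. In the product targeting problem of Talla Nobibon, Leus and Spieksma [15], a firm decides which of $n$ products to offer to each of $m$ clients. Every product has a budget, a fixed cost and a minimum-quantity commitment (MQC). Every client has a limit on the number of offers, and the campaign must meet a hurdle rate.

The experiments in [15] reach 15 products and 10,000 clients. For millions of clients, the authors point to the practice of clustering, as in Cohen [5], and note that their model can be stated on groups. Grouping also underlies the later matheuristic of Bigler et al. [2]. We determine how far this approach can go, and how much can be gained by any other way of summarizing the clients. The summary is made before the business parameters are known, so that it can be reused while they are negotiated.

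Zipkin [17] bounds the error of a given aggregation of a linear program. Kleinberg et al. [8] study the choice of segments as an optimization problem, and Fiedler and Gritzmann [6] construct coresets for weight-constrained geometric assignment. We know of no earlier lower bound on the size of a summary for product targeting.

The closest results concern sums of hinge functions $\max\{0,\theta\cdot z+b\}$ over points $z\in\mathbb R^d$, which correspond to zonoids. There the optimal size is of order $\varepsilon^{-2d/(d+3)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [3], and the upper bound to Matoušek [12] and Siegel [14]. Li, Lin and Woodruff [9] extend the lower bound to arbitrary data structures.

In product targeting, the choice between two products is a hinge in three variables: the revenue difference and the two costs. This corresponds to exponent 1. We obtain a larger exponent for every $n\ge3$ by using clients who are almost tied between all $n$ products. Yet our exponent stays below $4/3$, whereas the hinge exponent tends to 2 as the dimension grows.

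We make three contributions, all for fixed $n$ and bounded data:

1. The exact order of the number of groups that clustering needs.
2. A lower bound on the size of every summary.
3. A construction that meets this lower bound up to logarithmic factors.

Section 2 gives the model and the results. Section 3 contains the lower bound and Section 4 the construction. Section 5 discusses extensions and Section 6 concludes. The longer proofs are in the appendices.

## 2. Basic formulation

A *client* is a triple $a=(p,c,M)$, with revenues $p\in[0,1]^n$, costs $c\in[0,1]^n$ and offer limit $M\in\{1,\dots,n\}$. A *client base* $\nu$ is a finite list of clients with positive weights summing to 1. An *instance* is a base with equal weights $1/m$. All totals are thus measured per client.

A *campaign* consists of $y\in\{0,1\}^n$ and numbers $0\le x_j(a)\le y_j$ with $\sum_jx_j(a)\le M$ for each client $a$ on the list. Its *totals* are

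$$P=\int\sum_jp_jx_j\,d\nu,\qquad C_j=\int c_jx_j\,d\nu,\qquad X_j=\int x_j\,d\nu .$$

A *scenario* $S$ specifies budgets $B_j\ge0$, commitments $O_j\ge0$, fixed costs $f_j\ge0$ and a hurdle rate $R\in[0,1]$. For $\varepsilon\ge0$, let $\mathrm{OPT}_\varepsilon(\nu,S)$ be the value of the following problem over campaigns:

$$\begin{aligned}
\text{maximize}\quad&P-\sum_j(C_j+f_jy_j)\\
\text{subject to}\quad&P\ge(1+R)\sum_j(C_j+f_jy_j)-\varepsilon,\\
&C_j\le B_j+\varepsilon,\qquad X_j\ge O_jy_j-\varepsilon,\qquad j=1,\dots,n.
\end{aligned}$$

For $\varepsilon=0$ this is model (M1) of [15], where $x_j(a)$ is the fraction of a group that receives product $j$. The tolerance is natural, since a tiny change in the data can make a whole product infeasible.

Fractional offers matter little on large instances. Once $y$ and the totals are fixed, a vertex of the remaining polytope has at most $2n+1$ clients with fractional offers. Dropping those offers changes each total by $O(1/m)$.

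**Definition 1.** A base $\nu'$ is an *$\varepsilon$-aggregate* of $\nu$ if, for every scenario $S$,

$$\mathrm{OPT}_0(\nu,S)\le\mathrm{OPT}_\varepsilon(\nu',S)+\varepsilon\quad\text{and}\quad\mathrm{OPT}_0(\nu',S)\le\mathrm{OPT}_\varepsilon(\nu,S)+\varepsilon .$$

A *clustering* of $\nu$ partitions the clients into groups with a common offer limit. It replaces each group by its mean, which carries the weight of the group.

**Definition 2.** An *$\varepsilon$-sketch* encodes every instance $\nu$ as a bit string. From this string and any scenario $S$, a decoder returns a number between $\mathrm{OPT}_0(\nu,S)-\varepsilon$ and $\mathrm{OPT}_\varepsilon(\nu,S)+\varepsilon$. Running time is unrestricted.

We consider the two classes of instances in Table 1. Constants may depend on $n$ and $\kappa$, and $\varepsilon$ is sufficiently small.

**Table 1.** The two classes and their parameters.

| Class | Assumptions | $D$ | $\gamma$ |
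|---|---|---|---|
| (G) | general costs, $n\ge2$ | $2n$ | $(4n-2)/(3n)$ |
| (F) | at most $\kappa$ cost values, for a fixed $\kappa\ge1$ | $n$ | $n/(n+1)$ |

**Proposition 1.** *In each class, the worst-case number of groups that a clustering needs to be an $\varepsilon$-aggregate is $\Theta(\varepsilon^{-D/2})$.*

**Proof.** See Appendix A. □

**Proposition 2 (main result).** *In each class, every $\varepsilon$-sketch uses $\Omega(\varepsilon^{-\gamma})$ bits on some instance. There is also an instance all of whose $\varepsilon$-aggregates have $\Omega(\varepsilon^{-\gamma}/\log(1/\varepsilon))$ clients.*

**Proposition 3.** *In each class, every instance has an $\varepsilon$-aggregate consisting of $\varepsilon^{-\gamma}\log^{O(1)}(1/\varepsilon)$ of its own clients, reweighted. There is an $\varepsilon$-sketch with $\varepsilon^{-\gamma}\log^{O(1)}(1/\varepsilon)$ bits.*

The lower bounds use only instances with $M=1$ and scenarios with $f=0$ and $R=0$.

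All three proofs work with prices. For $q\in\mathbb R^n$, let $T_M(q)$ be the sum of the $M$ largest numbers among $q_1^+,\dots,q_n^+$. This is the maximum of $q\cdot x$ over $x\in[0,1]^n$ with $\sum_jx_j\le M$. It is therefore convex, and 1-Lipschitz in each coordinate. For $\theta=(\alpha,\lambda,\mu)\in\mathbb R^{2n+1}$, put

$$g_\theta(a)=T_M(q),\qquad q_j=\alpha p_j-\lambda_jc_j+\mu_j .$$

**Lemma 1.** *Suppose that $|\int g_\theta\,d(\nu-\nu')|\le\delta$ for all $\theta\in[-1,1]^{2n+1}$, and let $\delta'=(2n+1)\delta$. Then*

$$\mathrm{OPT}_\eta(\nu,S)\le\mathrm{OPT}_{\eta+\delta'}(\nu',S)+\delta'$$

*for all $\eta\ge0$ and all $S$. By symmetry, $\nu'$ is a $\delta'$-aggregate of $\nu$.*

**Proof.** For fixed $y$, the attainable totals form a compact convex set. The maximum of $\alpha P-\sum_j\lambda_jC_j+\sum_j\mu_jX_j$ over this set is $\int g_\theta\,d\nu$, after replacing $(\lambda_j,\mu_j)$ by $(0,-1)$ whenever $y_j=0$. By separation, the sets for $\nu$ and $\nu'$ are within Hausdorff distance $\delta$ in the maximum norm. Changing each total by at most $\delta$ changes the objective and every slack by at most $\delta'$. □

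## 3. The lower bound

We first show that optimal profits reveal a Lagrangian function. We then construct many instances whose Lagrangian functions are far apart. Combining a packing with harmonic analysis follows the plan of [3,9].

### 3.1. From profits to prices

An MQC gives no information if its product can be left out. We therefore add clients who make every product indispensable.

Put $\beta=1/(n+1)$ and $\tau=1/(50n^2)$. Let $\sigma$ be the uniform measure on a finite list of points $z=(u,w)\in[0,1]^n\times[0,1]^n$. The instance $\nu_\sigma$ has $M=1$ throughout and consists of $n+1$ blocks, each of weight $\beta$:

- The *ordinary* block has a client with $p=\tau u$ and $c=\tau w$ for every point on the list.
- For each $j$, a block of identical *loyal* clients has $p_j=1$, all other revenues 0, and all costs $\tau$.

For $(\lambda,\mu)$ in $\Gamma=[1,3]^n\times[0,11]^n$, define

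$$v_j=u_j-\lambda_jw_j,\qquad G_{\lambda,\mu}(z)=\max_j\,(v_j+\mu_j)^+,\qquad H_\nu(\lambda,\mu)=\int g_{(1,\lambda,\tau\mu)}\,d\nu .$$

Then $H_{\nu_\sigma}$ equals $\beta\tau\int G_{\lambda,\mu}\,d\sigma$ plus a term independent of $\sigma$. For arbitrary probability measures on $[0,1]^{2n}$, put

$$\operatorname{dist}(\sigma,\sigma')=\sup_{(\lambda,\mu)\in\Gamma}\Big|\int G_{\lambda,\mu}\,d(\sigma-\sigma')\Big| .$$

**Lemma 2.** *If $\varepsilon\le\tau$ and $\nu'$ is an $\varepsilon$-aggregate of $\nu_\sigma$, then $|H_{\nu_\sigma}-H_{\nu'}|\le(2n+2)\varepsilon$ on $\Gamma$.*

**Proof.** See Appendix B. □

### 3.2. What the prices detect

Write $e(s)=\exp(2\pi i s)$. For $n\ge2$ and a positive integer $L$, let

$$t^0=4nL\,(1,\dots,1,-(n-1)),$$

$$\Lambda=\Big\{(t,k)\in\mathbb Z^n\times\mathbb Z^n:\ \sum_jt_j=0,\ \|t-t^0\|_\infty\le nL,\ \|k+2t^0\|_\infty<L\Big\}.$$

We also use the function

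$$W(w)=\prod_j\frac{\sin(\pi w_j/2)}{\pi w_j/2},$$

which is at least $(2/\pi)^n$ on $[0,1]^n$.

**Lemma 3.** *Let $Q(z)=\sum_{(t,k)\in\Lambda}b_{tk}\,e(t\cdot u+k\cdot w)$, and let $\|Q\|_2$ be its norm in $L^2([0,1]^{2n})$. For all probability measures $\sigma,\sigma'$ on $[0,1]^{2n}$,*

$$\Big|\int WQ\,d(\sigma-\sigma')\Big|\le O(L^{3n/2})\,\|Q\|_2\operatorname{dist}(\sigma,\sigma').$$

**Proof.** See Appendix C. □

This estimate explains the exponent. The set $\Lambda$ contains about $L^{2n-1}$ frequencies, and all of them are detected at accuracy about $L^{-3n/2}$.

**Lemma 4.** *For each class and all small $\delta>0$, there are $2^{\Omega(\delta^{-\gamma})}$ uniform measures $\sigma$ on finite lists, at pairwise distance at least $\delta$, whose instances $\nu_\sigma$ belong to the class.*

**Proof.** See Appendix D. □

### 3.3. Proof of Proposition 2

Take the family of Lemma 4 with $\delta=C\varepsilon$, for a large constant $C$.

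Suppose that a sketch gives $\nu_\sigma$ and $\nu_{\sigma'}$ the same string. By Definition 2, each is a $2\varepsilon$-aggregate of the other. Lemma 2 gives $\operatorname{dist}(\sigma,\sigma')=O(\varepsilon)$, so $\sigma=\sigma'$. All strings are therefore distinct, and one has length $\Omega(\varepsilon^{-\gamma})$.

Next suppose that every $\nu_\sigma$ in the family has an $\varepsilon$-aggregate with at most $K$ clients. Round its revenues and costs down to multiples of $\varepsilon$, and its weights down to multiples of $\varepsilon/K$. This changes the integral defining $H$ by $O(\varepsilon)$. By Lemma 2, different $\sigma$ yield different rounded lists. There are $(K/\varepsilon)^{O(K)}$ such lists, so

$$K\log(K/\varepsilon)=\Omega(\varepsilon^{-\gamma}).$$

The bound on $K$ follows. □

## 4. A matching construction

In this section and Appendix E, $\tilde O$ hides powers of $\log N$.

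### 4.1. A subspace close to all price functions

For a list $A$ of clients, we regard $g_\theta$ as a vector in $\mathbb R^A$.

**Lemma 5.** *Let $A$ consist of $N$ clients with the same offer limit, where $N$ is large. In class (F), assume that they also have the same cost vector. There is a subspace $V\subseteq\mathbb R^A$ of dimension at most $N/20$, containing the all-ones vector, such that every $g_\theta$ with $\theta\in[-1,1]^{2n+1}$ is within Euclidean distance $\tilde O(N^{1-1/\gamma})$ of $V$.*

**Proof.** See Appendix E. □

### 4.2. Reweighting the clients

We remove clients by Beck's partial coloring method [1], as is done for zonoids in [12,14]. We use the following form of the method.

**Partial coloring theorem** (Lovett and Meka [10]). *Let $h_1,\dots,h_r\in\mathbb R^N$ and $b_1,\dots,b_r\ge0$ satisfy $\sum_i\exp(-b_i^2/16)\le N/16$. There is $\chi\in[-1,1]^N$ with $|\langle\chi,h_i\rangle|\le b_i\|h_i\|_2$ for all $i$, and with at least $N/2$ coordinates equal to $\pm1$.*

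In [10] these coordinates are arbitrarily close to $\pm1$. Compactness gives the stated form.

**Proof of Proposition 3.** Split the instance by offer limit and, in class (F), by cost vector. There are $O(1)$ parts. We normalize each to weight 1 and treat it separately.

Suppose that a part currently has $N$ clients, with weights $\omega_a$. Let $A$ be the clients of weight at most $2/N$, so that $|A|\ge N/2$. Take $V$ from Lemma 5, and let $r_\theta$ be the component of $g_\theta$ orthogonal to $V$. Apply the theorem in $\mathbb R^A$ to the following vectors:

- $(\omega_ah(a))_{a\in A}$ for $h$ in a basis of $V$, with $b=0$;
- $(\omega_ar_\theta(a))_{a\in A}$ for $\theta$ in a grid of mesh $N^{-2}$, with $b$ a large constant times $\sqrt{\log N}$.

The grid has $N^{O(1)}$ points, so the sum in the hypothesis is at most $|A|/20+1\le|A|/16$.

Replacing $\chi$ by $-\chi$ if necessary, at least $N/8$ coordinates equal $-1$. Give each $a\in A$ the weight $\omega_a(1+\chi_a)$. The total weight is preserved, and at least $N/8$ clients disappear. For $\theta$ in the grid, the integral of $g_\theta$ changes by

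$$\Big|\sum_{a\in A}\chi_a\omega_ar_\theta(a)\Big|\le O(\sqrt{\log N})\,\frac2N\,\|r_\theta\|_2=\tilde O(N^{-1/\gamma}).$$

The same bound holds for all $\theta\in[-1,1]^{2n+1}$, since $g_\theta$ is Lipschitz in $\theta$ and $1/\gamma\le2$.

Repeat until at most $K$ clients remain. The sizes decrease geometrically, so the errors sum to $K^{-1/\gamma}\log^{O(1)}K$. By Lemma 1, a value $K=\varepsilon^{-\gamma}\log^{O(1)}(1/\varepsilon)$ suffices.

For the sketch, run the construction with a small constant multiple of $\varepsilon$. Round all numbers to $O(\log(1/\varepsilon))$ bits, keeping the total weight equal to 1. The stored base $\nu'$ then satisfies Lemma 1 with $\delta'=\varepsilon/2$. The decoder returns $\mathrm{OPT}_{\varepsilon/2}(\nu',S)$, which is valid by applying Lemma 1 in both directions. □

## 5. Extensions

The proof of Lemma 1 matches all totals of a campaign and keeps its set of products. The upper bounds therefore persist under further linear constraints on the totals, with bounded coefficients and the same tolerance. Examples are a budget shared by several products, and the cap on offers per product discussed in [15]. Arbitrary restrictions on $y$ are also allowed.

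The lower bounds use the MQC constraints to produce the prices $\mu_j$. We have not determined the exponents for the model with budgets alone.

## 6. Summary and conclusions

For a fixed number $n\ge2$ of products and bounded data, the worst-case exponent of clustering is $n$. The best exponent for any summary is $4/3-2/(3n)$. With five products these are 5 and 1.2. Averaging within groups is thus asymptotically far from optimal, while selecting and reweighting actual clients is optimal up to logarithmic factors.

The results concern summaries that must serve all scenarios. Our constants and logarithmic powers grow with $n$, and we make no claim about performance at a particular practical accuracy. The logarithmic gaps and the joint dependence on $n$ and $\varepsilon$ remain open.

## Appendix A. Proof of Proposition 1

*Lower bound.* We reduce to the volume argument of quantization theory [7]. In class (G), let $\sigma$ be uniform on a grid of mesh $\sqrt\varepsilon$ in $[0,1]^n\times[1/2,1]^n$. In class (F), use $[0,1]^n\times\{\mathbf 1\}$.

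Suppose that a clustering $\nu'$ of $\nu_\sigma$ with $K$ groups is an $\varepsilon$-aggregate. By convexity, turning the loyal clients into singletons cannot decrease $H_{\nu'}$. Let $\bar z$ be the mean of the ordinary members of the group of $z$. Lemma 2 gives

$$\int\big(G_{\lambda,\mu}(z)-G_{\lambda,\mu}(\bar z)\big)\,d\sigma=O(\varepsilon)\quad\text{on }\Gamma.\tag{1}$$

Every group contributes a nonnegative amount to (1).

Take $\lambda=2\cdot\mathbf 1$ or $\lambda=3\cdot\mathbf 1$, so that all $v_k$ lie in $[-3,0]$. Fix $j$, and set $\mu_j=s$ and $\mu_k=0$ for $k\ne j$. For $0\le s\le-\bar v_j$, we have $G(\bar z)=0$ and $G(z)=(v_j+s)^+$. Integrating (1) over $s\in[0,3]$ gives

$$\int\big((v_j-\bar v_j)^+\big)^2d\sigma=O(\varepsilon).$$

Since $v_j-\bar v_j$ has mean zero, Cauchy–Schwarz yields $\int|v_j-\bar v_j|\,d\sigma=O(\sqrt\varepsilon)$. Using both values of $\lambda$ and all $j$, we get $\int\|z-\bar z\|_1\,d\sigma=O(\sqrt\varepsilon)$.

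Half of the mass therefore lies in $K$ balls of radius $O(\sqrt\varepsilon)$. Each has mass $O(\varepsilon^{D/2})$, so $K=\Omega(\varepsilon^{-D/2})$.

*Upper bound.* A halfspace *splits* a set if it contains some but not all of its points. We use Matoušek's partition theorem [11]:

> For $1\le r\le N$, any $N$ points in $\mathbb R^D$ can be partitioned into $O(r)$ sets of size at most $2N/r$, such that every halfspace splits $O(r^{1-1/D})$ of them.

Repeated points are allowed, since every subset cut off by a halfspace can still be cut off after a small perturbation.

Split the instance into $O(1)$ parts as in Section 4.2. Within a part, the clients are points of $[0,1]^D$. Apply the theorem. Integrating over axis-parallel halfspaces shows that the diameters of the sets sum to $O(r^{1-1/D})$. Hence all but at most $r/4$ sets have diameter $O(r^{-1/D})$, and these small sets contain at least half of the clients (compare [12, Lemma 5]). Make them groups.

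Fix $\theta\in[-1,1]^{2n+1}$. If none of the halfspaces $q_j>0$ and $q_j>q_k$ splits a group, its members share an optimal set of offers. Averaging that group preserves the integral of $g_\theta$. The other groups have total weight $O(r^{-1/D})$, so they cause an error of $O(r^{-2/D})$.

Repeat on the remaining clients, using $r_i=2^{-i/4}r$ in round $i=0,1,\dots$. The remaining weight is at most $2^{-i}$, so round $i$ causes an error of

$$O(2^{-i}r_i^{-2/D})=O(2^{-i/2}r^{-2/D}).$$

If fewer than $r_i$ clients remain, keep them as singletons. If $r_i<1$, merge the remaining weight, which is below $r^{-4}$, into one group. In total we have $O(r)$ groups and error $O(r^{-2/D})$. Lemma 1 completes the proof. □

## Appendix B. Proof of Lemma 2

All scenarios in this proof have $f=0$ and $R=0$.

We first show that, in either base, a campaign with some $y_j=0$ has profit at most

$$(n-1)\beta+2\tau.\tag{2}$$

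In $\nu_\sigma$, its revenue is at most $(n-1)\beta+\tau$. For $\nu'$, consider the scenario with all budgets 1, with $O_j=3$, and with all other commitments 0. Every campaign with $y_j=0$ and nonnegative profit is feasible for it. The scenario forces $y_j=0$ in $\nu_\sigma$ even with tolerance $\varepsilon$. Definition 1 now gives (2).

Fix $(\lambda,\mu)\in\Gamma$. The value $H_\nu$ is the maximum over all campaigns of

$$\Big(P-\sum_jC_j\Big)-\sum_j(\lambda_j-1)C_j+\tau\sum_j\mu_jX_j.\tag{3}$$

Let $\nu_1,\nu_2$ be the two bases in either order. We claim that

$$H_{\nu_1}\ge n\beta-(2n+5)\tau\quad\Longrightarrow\quad H_{\nu_2}\ge H_{\nu_1}-(2n+2)\varepsilon.\tag{4}$$

Take a maximizer of (3) for $\nu_1$ with $y=\mathbf 1$. Its profit is at least $H_{\nu_1}-11n\tau>0$. It is feasible for the scenario $B_j=C_j$, $O_j=X_j$.

By Definition 1, $\nu_2$ has a campaign that satisfies this scenario with tolerance $\varepsilon$ and loses at most $\varepsilon$ in profit. That profit is at least $n\beta-(13n+6)\tau$. This exceeds (2), because $\beta>(13n+8)\tau$.

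The campaign for $\nu_2$ thus uses every product, and its totals satisfy $C_j'\le C_j+\varepsilon$ and $X_j'\ge X_j-\varepsilon$. Substitution in (3) proves (4), since $1+2n+11n\tau\le2n+2$.

Serving only the loyal clients shows that $H_{\nu_\sigma}\ge n\beta-3\tau$. Apply (4) with $\nu_1=\nu_\sigma$. Its conclusion shows that $\nu'$ also satisfies the hypothesis of (4), and a second application gives the reverse inequality. □

## Appendix C. Proof of Lemma 3

*Step 1: an identity.* Mixed derivatives of an expected maximum are a classical tool in discrete choice theory [13]. We need the following version. For smooth $\Psi$ with compact support in $(0,11)^n$,

$$\int G_{\lambda,\mu}(z)\,\partial_1\cdots\partial_n\Psi(\mu)\,d\mu=-\int_0^\infty\Psi(s\mathbf 1-v)\,ds.\tag{5}$$

To prove it, write

$$G_{\lambda,\mu}(z)=\int_0^\infty\Big(1-\prod_j\mathbb 1[\mu_j\le s-v_j]\Big)ds$$

and exchange the integrals. The function $\partial_1\cdots\partial_n\Psi$ has total integral zero, and its integral over $\{\mu\le s\mathbf 1-v\}$ is $\Psi(s\mathbf 1-v)$.

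*Step 2: a fixed $\lambda$.* Let $Y(v)=\sum_ta_t\,e(t\cdot v)$, where $t$ ranges over integer vectors with $\sum_jt_j=0$ and $\|t\|_\infty=O(L)$.

Choose a smooth $\psi_0$ with support in $(5,6)$ and integral 1. Choose a smooth $\psi_1$ with support in $(-5,5)$ that equals 1 on $[-4,4]$. Put

$$\Psi(\mu)=Y(-\mu)\,\psi_0(\mu_n)\prod_{j<n}\psi_1(\mu_j-\mu_n).$$

Its support lies in $(0,11)^n$. We have $v\in[-3,1]^n$, and $Y$ is invariant under adding multiples of $\mathbf 1$. Hence $\Psi(s\mathbf 1-v)=Y(v)\psi_0(s-v_n)$, and the right side of (5) equals $-Y(v)$.

The product rule, Cauchy–Schwarz and Parseval's identity give $\|\partial_1\cdots\partial_n\Psi\|_1=O(L^n)\|a\|_2$. For each $\lambda\in[1,3]^n$, it follows that

$$\Big|\int Y(v)\,d(\sigma-\sigma')\Big|\le O(L^n)\,\|a\|_2\operatorname{dist}(\sigma,\sigma').\tag{6}$$

*Step 3: integration over $\lambda$.* We have $W(w)=2^n\int_{[-1/4,1/4]^n}e(\zeta\cdot w)\,d\zeta$. Define $b_t(\xi)=2^nb_{tk}$ when $(t,k)\in\Lambda$ and $\|\xi-k\|_\infty\le1/4$, and $b_t(\xi)=0$ otherwise. Then

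$$WQ=\sum_t\int b_t(\xi)\,e(t\cdot u+\xi\cdot w)\,d\xi,\qquad\sum_t\int|b_t|^2\,d\xi=2^n\|Q\|_2^2.$$

In the term for $t$, substitute $\xi_j=-t_j\lambda_j$. On the support of $b_t$,

$$|\xi_j+2t_j|\le(2n+1)L\le3nL\le|t_j|,$$

so $\lambda\in[1,3]^n$. Put $J_t=\prod_j|t_j|=O(L^n)$ and $a_t(\lambda)=J_t\,b_t(-t_1\lambda_1,\dots,-t_n\lambda_n)$. We obtain

$$WQ=\int_{[1,3]^n}\sum_ta_t(\lambda)\,e(t\cdot v)\,d\lambda$$

and

$$\int\|a(\lambda)\|_2^2\,d\lambda=\sum_tJ_t\int|b_t|^2\,d\xi=O(L^n)\|Q\|_2^2.$$

Apply (6) for each $\lambda$, and then Cauchy–Schwarz in $\lambda$. This gives the factor $O(L^n\cdot L^{n/2})$. □

## Appendix D. Proof of Lemma 4

A set of large even size $N$ has $2^{\Omega(N)}$ subsets $U$ of size $N/2$ whose pairwise symmetric differences have size at least $N/4$. Indeed, there are at least $2^N/(N+1)$ candidates, and each greedy choice excludes at most $2^{0.82N}$. We call such a family a *code*. Below, $L$ is large and even.

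*Class (G).* Put $d=2n-1$ and $N=L^d$. Take a code on the grid $\{0,1/L,\dots,1-1/L\}^d$. Let $\Phi\ge0$ be the Fejér kernel on the $d$-dimensional torus, with Fourier coefficients $\prod_i(1-|k_i|/L)^+$. Define

$$F_U(z)=\frac2N\sum_{h\in U}\Phi\big((u_1-u_n,\dots,u_{n-1}-u_n,w)-h\big).$$

This function is nonnegative and has mean 1 on $[0,1]^{2n}$.

For distinct codewords, put $F=F_U-F_{U'}$. The Fourier coefficients of $\Phi$ are at least $2^{-d}$ on $(-L/2,L/2]^d$. Parseval's identity, first on the torus and then on the grid, gives

$$\|F\|_2^2\ge4^{-d}\cdot\frac{4\,|U\triangle U'|}{N}\ge4^{-d}.\tag{7}$$

Let $\phi(z)=t^0\cdot u-2t^0\cdot w$, and let $\sigma_U$ have density $F_U\,(1+\cos2\pi\phi)$. This is a probability density, because $F_U$ has degree less than $L$ in $u_1$, while $t_1^0=4nL$.

The frequencies of $Q=F\,e(\phi)$ lie in $\Lambda$, and $\|Q\|_2=\|F\|_2$. Moreover,

$$\int WQ\,d(\sigma_U-\sigma_{U'})=\int WF^2\Big(\tfrac12+e(\phi)+\tfrac12e(2\phi)\Big)dz=\tfrac12\int WF^2\,dz .$$

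The oscillating terms vanish on integration in $u_1$, since $W$ does not depend on $u_1$ and $F^2$ has degree less than $2L$ in it. Lemma 3, the lower bound on $W$ and (7) now give

$$\operatorname{dist}(\sigma_U,\sigma_{U'})=\Omega(L^{-3n/2}).$$

The functions $G_{\lambda,\mu}$ are uniformly Lipschitz. Each $\sigma_U$ can therefore be approximated arbitrarily well in this distance by the uniform measure on a finite list of rational points. Take $L$ to be a small constant times $\delta^{-2/(3n)}$. Then $N=\Omega(\delta^{-(4n-2)/(3n)})$.

*Class (F).* Set $w=\mathbf 1$, so that every cost in $\nu_\sigma$ equals $\tau$, and take $\lambda=2\cdot\mathbf 1$. For a smooth $\varphi$ with compact support in $(0,1)^n$, use (5) with

$$\Psi(\mu)=\sum_j\frac{\partial}{\partial\mu_j}\,\varphi(2\cdot\mathbf 1-\mu).$$

The right side of (5) equals $\varphi(u)$. Hence

$$\Big|\int\varphi\,d(\sigma-\sigma')\Big|\le O(\|\varphi\|_{C^{n+1}})\operatorname{dist}(\sigma,\sigma').$$

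Divide $[0,1]^n$ into $N=L^n$ equal cubes and take a code on them. Let $\sigma_U$ be uniform on the centers of the cubes in $U$. Let $\varphi$ be a sum of scaled copies of a fixed bump, one inside each cube of $U\setminus U'$, with value 1 at the center.

The left side is then at least $1/4$, and $\|\varphi\|_{C^{n+1}}=O(L^{n+1})$. Thus $\operatorname{dist}(\sigma_U,\sigma_{U'})=\Omega(L^{-n-1})$. Take $L$ to be a small constant times $\delta^{-1/(n+1)}$. □

## Appendix E. Proof of Lemma 5

*Step 1: canonical sets.* This step is the standard multilevel construction from range searching. Fix $A'\subseteq A$ and $n$ maps from $A'$ to $\mathbb R^d$, where $d\in\{1,2\}$. Call a subset of $A'$ *simple* if it is a Boolean combination of $n$ conditions, the $k$th of which requires the $k$th map to lie in a halfspace.

We claim that there are *canonical* subsets of $A'$, of total size $\tilde O(|A'|)$, such that every simple set is a disjoint union of $\tilde O(|A'|^{1-1/d})$ of them.

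First consider one map. We find a family of total size $\tilde O(|A'|)$ such that every set cut off by a halfspace is a disjoint union of members $Z$ with

$$\sum_Z|Z|^{1-1/d}=\tilde O(|A'|^{1-1/d}).\tag{8}$$

For $d=1$, use dyadic intervals in sorted order. For $d=2$, use Chan's partition tree [4], in the form given by Wang [16, Lemma 4]. It provides $O(\log N)$ nested partitions $\Pi_i$, running from $\{A'\}$ to singletons, and numbers $r_i\ge1$ such that:

- each set has $\tilde O(1)$ children;
- the sets of $\Pi_i$ have size at most $2|A'|/r_i$;
- every halfplane splits $\tilde O(\sqrt{r_i})$ sets of $\Pi_i$.

Here the lemma is applied after perturbing the points, with $O(N^2)$ lines that realize all halfplane cuts. Decompose a halfplane into the maximal sets of the tree that it contains. Each is the root or a child of a split set. Every level therefore contributes $\tilde O(\sqrt{|A'|})$ to (8).

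For several maps, apply the construction for the next map inside every set built for the previous map. Both the size bound and (8) persist. This handles conjunctions of conditions and their negations. A simple set is a disjoint union of at most $2^n$ such conjunctions, which proves the claim.

*Step 2: the subspace.* Below we apply Step 1 to the parts of $O(\log N)$ partitions of $A$. Neither the partitions nor the maps depend on $\theta$. All canonical sets together have total size $\tilde O(N)$. There is therefore a threshold $\ell=\tilde O(1)$ such that at most $N/50$ of them have more than $\ell$ elements. Let $V$ be spanned by the indicators of these large sets and the all-ones vector.

Suppose that a simple subset of a part $A'$ is a disjoint union of $k$ canonical sets. Discarding the small ones shows that its indicator is within $\sqrt{k\ell}$ of a vector in $V$ supported on $A'$. An integral of such indicators over an interval of length at most $h$ is thus within $h\sqrt{k\ell}$ of such a vector. Errors on different parts of one partition have disjoint supports, so their squares add.

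*Step 3: class (G).* Let $c^l$ be $c$ rounded down to multiples of $2^{-l}$. Start from $g_\theta$ evaluated with costs $c^0$. For $l=1,\dots,\lceil2\log_2N\rceil$, replace $c^{l-1}$ by $c^l$, one coordinate at a time. The final vector differs from $g_\theta$ by $O(N^{-3/2})$ in Euclidean norm.

For the starting vector, partition $A$ by $c^0\in\{0,1\}^n$. As $|q_j|\le3$,

$$T_M(q)=\sum_{r=1}^M\int_0^3\mathbb 1\big[\,\#\{j:q_j>s\}\ge r\,\big]\,ds .$$

On each part, these sets are simple for the one-dimensional maps $p_j$. The starting vector is therefore within $\tilde O(1)$ of $V$.

Let $\Delta^{l,j}$ be the change caused by replacing $c_j^{l-1}$ by $c_j^l$. Write $\hat c_k$ for the other costs at that moment. As a function of $q_j$, the function $T_M$ has right derivative 1 if $q_j\ge0$ and fewer than $M$ other coordinates exceed $q_j$. Otherwise its right derivative is 0.

On the clients with a given value of $c_j^l$, the numbers $b=\mu_j-\lambda_jc_j^{l-1}$ and $b'=\mu_j-\lambda_jc_j^l$ are constant, and $|b-b'|\le2^{-l}$. On these clients,

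$$\Delta^{l,j}=\int_b^{b'}\mathbb 1_{E_s}\,ds,$$

where $E_s$ is given by

$$\alpha p_j+s\ge0\quad\text{and}\quad\#\{k\ne j:\ \alpha(p_k-p_j)-\lambda_k\hat c_k+\mu_k>s\}<M .$$

We decompose these sets in two ways.

1. Partition $A$ by $c_j^l$. There are $O(2^l)$ parts. On each, $E_s$ is simple for the planar maps $(p_j,0)$ and $(p_k-p_j,\hat c_k)$, $k\ne j$. By Cauchy–Schwarz, the bounds of Step 1 sum to $\tilde O(\sqrt{2^lN})$ over the parts.
2. Partition $A$ by the whole vector $c^l$. There are $O(2^{ln})$ parts. On each, $E_s$ is simple for the one-dimensional maps $p_j$ and $p_k-p_j$, $k\ne j$. The bounds of Step 1 sum to $\tilde O(2^{ln})$.

By Step 2, the squared distance from $\Delta^{l,j}$ to $V$ is

$$\tilde O\Big(\min\big\{2^{l(n-2)},\ 2^{-3l/2}N^{1/2}\big\}\Big).$$

For $n\ge2$, the first term is nondecreasing in $l$ and the second is decreasing. They agree when $2^l=N^{1/(2n-1)}$, where both equal $N^{(n-2)/(2n-1)}$. Summing the $O(\log N)$ distances, we find that $g_\theta$ is within

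$$\tilde O\big(N^{(n-2)/(4n-2)}\big)=\tilde O(N^{1-1/\gamma})$$

of $V$.

*Step 4: class (F).* The costs are now constant, and we round the revenues instead. Let $l_0$ be the largest integer with $(2^{l_0}+1)^n\le N/50$. Add to $V$ the indicators of the parts on which $p^{l_0}$ is constant. The dimension remains at most $N/20$, and $g_\theta$ evaluated with revenues $p^{l_0}$ lies in $V$.

For $l_0<l\le\lceil2\log_2N\rceil$, refine the revenues one coordinate at a time. Replacing $p_j^{l-1}$ by $p_j^l$ affects only the clients with $p_j^l=p_j^{l-1}+2^{-l}$, and changes their $q_j$ by $\alpha2^{-l}$.

On this set of clients, the derivative formula expresses the change as an integral of indicators over an interval of length at most $2^{-l}$. The corresponding sets are simple for the one-dimensional maps $p_j^{l-1}$ and $\hat p_k-p_j^{l-1}$, where $\hat p_k$ are the other current revenues. By Step 2, the change is within $\tilde O(2^{-l})$ of $V$.

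Summing over $l$ and $j$, and adding the final rounding error $O(N^{-3/2})$, gives distance $\tilde O(N^{-1/n})=\tilde O(N^{1-1/\gamma})$. □
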